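# Expected Error Analysis without Counting Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

To compare hypothesis languages (or *models*), one would like to know the expected generalization error of a learner that minimizes the training error in each of them. Scheffer and Joachims (1999) proved that, when the empirical errors are independent, this expectation is determined by the size of the model, the size of the sample, and the distribution of error rates in the model. Their proof enumerates the sets of hypotheses that can tie for the least training error. We give a proof in which ties do not occur. Following a classical device, we subtract an independent uniform number from each mistake count. The theorem then follows by conditioning on a single hypothesis, and an exponential sum over subsets is replaced by a one-dimensional integral. The integrand also yields short proofs of their other two theorems, the second of them with a rate of convergence.

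## 1 Introduction

In *classification learning*, a *learner* sees a sample of labeled instances and picks a *hypothesis* from a given *model*. It would like to pick one with a low *true error rate*, but it can only observe *empirical error rates*. The hypothesis that looks best on the sample may be good or merely lucky. How likely either case is depends on how many good and how many poor hypotheses take part in the competition.

The main theorem of Scheffer and Joachims (1999), their Theorem 1, makes this precise. Suppose that the empirical errors are independent and that the learner draws uniformly from the hypotheses with the fewest mistakes. Then its expected true error can be computed from the model size, the sample size, and the histogram of true error rates. The obstacle in the proof is that mistake counts are integers, so many hypotheses can share the minimum. The chance of being returned then involves the reciprocal of a random number of competitors.

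Earlier work meets this obstacle in three ways (Section 5.1 has the details). One can *enumerate* all possible ties, as the original proof does. One can *approximate* random quantities by their averages (Marcu & Prügel-Bennett, 2019; Martinetz *et al.*, 2024). Or one can settle for a *bound* (Haussler *et al.*, 1996; Langford & McAllester, 2004). Only the first of these gives the theorem.

**This paper's scope.** In Section 3, we break all ties in advance by giving every hypothesis a random ticket. The device is standard in the theory of selection procedures (*e.g.,* Wu & Chen, 2026); our contribution is its application to this theorem. The resulting proof has three features. (a) It never considers which hypotheses tie, or how many. (b) It ends in a formula whose only inputs are the three quantities named in the theorem. (c) It makes no additional assumption and uses no outside result. The complete argument is in Appendix A, which also recovers the original explicit formula.

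Sections 3.2 and 4 show that the other two theorems of Scheffer and Joachims become easy as well. Our Theorems 1 through 3 are numbered like theirs. In Section 5, we compare the proofs and discuss related work.

## 2 Preliminaries

**Hypotheses and Error.** A distribution $D$ of labeled instances and a finite model $H=\{h_1,\dots,h_N\}$ are fixed. The true error rate $e_j=E_D(h_j)$ is the probability that $h_j$ misclassifies an example drawn from $D$. The sample $S$ consists of $m$ independent examples, and $K_j$ is the number of them that $h_j$ misclassifies. Thus $K_j$ is binomial with parameters $m$ and $e_j$.

**ERM-Learner.** Let $H^*$ be the set of hypotheses $h_j$ with least $K_j$, the *ERM hypotheses*. Given $S$, the learner returns a uniformly drawn element $h_L$ of $H^*$.

**Distribution of Error Rates.** Let $R$ be the set of true error rates that occur in $H$, and let $d=|R|$. For $e\in R$, we write $\pi(e)$ for the fraction of hypotheses with true error $e$, and $n_e=N\pi(e)$ for their number.

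**Notation.** The chances that a hypothesis with true error $e$ makes exactly $k$ mistakes, and more than $k$ mistakes, are

$$b_e(k)=\binom mk e^k(1-e)^{m-k}\qquad\text{and}\qquad t_e(k)=\sum_{i=k+1}^{m}b_e(i).$$

The bracket $[e'=e]$ is one if $e'=e$ and zero otherwise, and $0^0=1$. In running times, an arithmetic operation or a power counts as one step.

## 3 Expected Error Analysis with Tickets

We begin with the idea. Before the sample is drawn, each hypothesis receives a *ticket*, a uniform random number between 0 and 1. Among the ERM hypotheses, the one with the highest ticket is returned. This is one way of carrying out the learner's uniform draw.

As a small example, let $m=1$ and take two hypotheses that err independently with rates $e_1=\frac14$ and $e_2=\frac34$. Then $h_1$ makes fewer mistakes than $h_2$ with chance $\frac9{16}$, and equally many with chance $\frac6{16}$. If $h_1$ holds ticket $u$, it is therefore returned with chance $\frac9{16}+\frac6{16}u$. The average over $u$ is $\frac34$, so the expected error of $h_L$ is $\frac38$.

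Further hypotheses cause no further difficulty. Once the mistake count and the ticket of $h_1$ are fixed, its contests with the other hypotheses are independent, and the chances of winning them multiply.

### 3.1 The Error Rate of $h_L$

We work under the same assumption as Scheffer and Joachims. They state it conditionally on the true error rates, which are constants once $D$ and $H$ are fixed.

**Assumption 1 (Independence)** *The mistake counts $K_1,\dots,K_N$ are independent.*

For $e\in R$, define the polynomial

$$q_e(u)=\sum_{k=0}^m b_e(k)\prod_{e'\in R}\bigl(t_{e'}(k)+u\,b_{e'}(k)\bigr)^{\,n_{e'}-[e'=e]}.\tag{1}$$

It will turn out to be the chance that a hypothesis with true error $e$ and ticket $u$ is returned.

**Theorem 1 (Expected Error of an ERM Hypothesis)** *Under Assumption 1, each hypothesis with true error $e$ is returned with probability $\int_0^1q_e(u)\,du$. Consequently,*

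$$\mathbf E\bigl(E_D(h_L)\bigr)=N\sum_{e\in R}e\,\pi(e)\int_0^1q_e(u)\,du.\tag{2}$$

*In particular, the expectation of $E_D(h_L)$, and indeed its whole distribution, is determined by and can be computed from $N$, $m$, and $\pi$.*

Appendix A contains the proof.

### 3.2 Evaluating the Error Rate Efficiently

Multiplying out the linear factors in Equation 1 and integrating term by term evaluates Equation 2 exactly in $O(mdN^2)$ steps. Models are often too large even for this. To obtain a running time that does not depend on $N$, Scheffer and Joachims add a second assumption.

**Assumption 2** *For every $n$, the probability $P(|H^*|=n\mid h_j\in H^*)$ is the same for all $j$ with $P(h_j\in H^*)>0$.*

In terms of tickets, their result replaces the integral of $q_e$ by its value at the endpoint $u=1$ and then normalizes.

**Theorem 2** *Under Assumption 1, $P(h_j\in H^*)=q_{e_j}(1)$. Under Assumptions 1 and 2,*

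$$\mathbf E\bigl(E_D(h_L)\bigr)=\frac{\sum_{e\in R}e\,\pi(e)\,q_e(1)}{\sum_{e\in R}\pi(e)\,q_e(1)}.\tag{3}$$

*The right-hand side can be evaluated in $O(md)$ steps. This is $O(m^2)$ when the error rates are multiples of $1/m$, as they are in the algorithm of Scheffer and Joachims.*

See Appendix B for the proof.

Assumption 2 is best regarded as an approximation. Suppose that no hypothesis has error rate one, so that $P(H^*=H)>0$. The case $n=N$ of the assumption then says that $P(H^*=H)/P(h_j\in H^*)$ does not depend on $j$. All $q_e(1)$ are thus equal, and Equation 3 reduces to the error of a blind draw from $H$. In our two-hypothesis example the assumption fails, and Equation 3 gives $\frac9{22}$ in place of $\frac38$.

Numerical integration of Equation 2 avoids the assumption at a moderate cost.

**Corollary 1** *Under Assumption 1 alone, and for $0<\varepsilon\le\frac12$, the expected error of $h_L$ can be computed to within $2\varepsilon$ in $O\bigl(md\,\varepsilon^{-1}\log(N/\varepsilon)\bigr)$ steps.*

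This, too, is proved in Appendix B.

## 4 What Happens in Large Models?

The third theorem of Scheffer and Joachims says that the expected error converges when the model grows while $\pi$ stays fixed. In a large model, some hypothesis is very likely to make no mistake at all, so only the term $k=0$ of Equation 1 matters. Bounding this term gives the limit together with a rate.

**Theorem 3** *Let Assumption 1 hold, and let $\Lambda=N\sum_{e\in R}\pi(e)(1-e)^m$ be the expected number of hypotheses that make no mistake. If $\Lambda>1$, then*

$$\left|\,\mathbf E\bigl(E_D(h_L)\bigr)-\frac{\sum_{e\in R}e\,(1-e)^m\,\pi(e)}{\sum_{e\in R}(1-e)^m\,\pi(e)}\,\right|\le\frac1{\Lambda-1}+\exp(-\Lambda).\tag{4}$$

*In particular, for fixed $m$ and fixed $\pi$ with $\pi(1)<1$, the expected error converges to this quotient at rate $O(1/N)$.*

The proof is in Appendix C.

## 5 Discussion and Related Work

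### 5.1 Known Approaches

**Enumeration.** The problem, both assumptions, the main theorem, Equation 3, and the limit in Theorem 3 are due to Scheffer and Joachims (1999). Scheffer (1999, 2000) develops the analysis further; the later paper applies it to Boolean functions and decision trees. We have not examined the proofs in these two works. Our comparison is with the long version of the 1999 paper, which contains the simplest earlier proof that we know.

**Approximation.** Marcu and Prügel-Bennett (2019) derive a compact expression for the expected error from the distribution of risks. Besides independence, their derivation replaces a sample-dependent mean by its average over samples. Martinetz *et al.* (2024) arrive at the quotient in Equation 4 by replacing the expectation of a ratio with the ratio of expectations. Both derivations are brief, but neither gives the exact value for a finite model. Under Assumption 1, Theorem 3 bounds the error made in using that quotient.

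**Bounds.** Haussler *et al.* (1996) group hypotheses by true error in order to sharpen the union bound. Langford and McAllester (2004) obtain a bound of this kind that can be computed from the histogram of training errors, and relate it to the algorithm of Scheffer and Joachims. These results do not need Assumption 1, but they do not determine the expected error.

### 5.2 The Ticket Argument

**Related work.** Under Assumption 1, the learner is selecting the best of several binomial populations, a problem that goes back to Sobel and Huyett (1957). Representing a random tie-break by independent continuous noise is a well-known technique. Wu and Chen (2026) attach uniform variables to binomial counts for exactly this purpose, and Ding *et al.* (2021) use exponential variables in the same way for private selection. The analytic counterpart, writing a reciprocal count as the integral of a generating function, appears in Chao and Strawderman (1972) and in Owen's (1972) integral formula for the Shapley value. We claim no novelty for these devices.

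**What has become simpler.** The original proof of Theorem 1 (Equations 5 through 13 of that paper) makes three nested case distinctions: on the size of $H^*$, on the least empirical error, and on the members of $H^*$. It ends in a sum of $N(m+1)2^{N-1}$ terms, indexed by individual hypotheses and sets of hypotheses. The proof in Appendix A conditions once and multiplies. Neither $|H^*|$ nor a sum over subsets is needed, and the dependence on the histogram is visible in the exponents of Equation 1. Subsets appear only when we expand the result to match the original formula.

The original proof of Theorem 2 passes through the proof of Theorem 1. In its Equation 19, it also applies Assumption 2 conditionally on the empirical error, which is more than the assumption states. Appendix B needs neither step.

### 5.3 Limitations

We have simplified the proof, but we have not weakened Assumption 1. Hypotheses that are evaluated on a common sample usually have dependent mistake counts, and Equation 2 need not hold for them. We also take $\pi$ as given and do not study the effect of estimating it from data.

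### 5.4 Concluding Remarks

The combinatorics in the expected error analysis comes from breaking ties after the ERM hypotheses have been determined. When the tie-breaking randomness is handed out beforehand, the learner simply takes the minimum of independent continuous random variables. The chance that a given hypothesis attains this minimum is the integral of a product.

## A Appendix: Proof of Theorem 1

**Theorem 1 (Explicit Form)** *Under Assumption 1, for every $j$,*

$$P(h_L=h_j)=\sum_{k=0}^m b_{e_j}(k)\int_0^1\prod_{l\ne j}\bigl(t_{e_l}(k)+u\,b_{e_l}(k)\bigr)\,du=\int_0^1q_{e_j}(u)\,du,\tag{5}$$

*and the expected error of $h_L$ is given by Equation 2.*

**Proof.** Let $U_1,\dots,U_N$ be uniform on $(0,1)$, independent of each other and of $S$. Give $h_l$ the score $K_l-U_l$. Since the $K_l$ are integers, the least score belongs to the member of $H^*$ with the highest ticket $U_l$. Given $S$, this member is almost surely unique and, by symmetry, uniformly distributed on $H^*$. We may therefore take it to be $h_L$.

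Condition on $K_j=k$ and $U_j=u$. Another hypothesis $h_l$ has a greater score than $h_j$ exactly when $K_l>k$, or when $K_l=k$ and $U_l<u$. By Assumption 1, these events are independent for $l\neq j$ and have probabilities $t_{e_l}(k)+u\,b_{e_l}(k)$. Multiplying them and averaging over $k$ and $u$ gives the first equality in Equation 5.

The second equality collects equal factors: among the $h_l$ with $l\ne j$, exactly $n_{e'}-[e'=e_j]$ have error rate $e'$. Summing $e_jP(h_L=h_j)$ over $j$ gives Equation 2, which involves only $N$, $m$, and $\pi$. ∎

**The original formula.** Expand the product in Equation 5, and let $A$ be the set of indices $l$ at which the summand $u\,b_{e_l}(k)$ is chosen. Since $\int_0^1u^{|A|}du=1/(|A|+1)$,

$$\mathbf E\bigl(E_D(h_L)\bigr)=\sum_{j=1}^Ne_j\sum_{k=0}^m b_{e_j}(k)\sum_{A\subseteq\{1,\dots,N\}\setminus\{j\}}\frac1{|A|+1}\prod_{l\in A}b_{e_l}(k)\prod_{l\notin A\cup\{j\}}t_{e_l}(k).$$

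With $n=|A|+1$, this is Equation 4 of Scheffer and Joachims (1999).

## B Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Given $K_j=k$, the hypothesis $h_j$ lies in $H^*$ exactly when $K_l\ge k$ for all $l\ne j$. These events are independent and have probabilities $t_{e_l}(k)+b_{e_l}(k)$. Hence $P(h_j\in H^*)=q_{e_j}(1)$.

By Assumption 2, the number $c=\mathbf E\bigl(1/|H^*|\;\big|\;h_j\in H^*\bigr)$ does not depend on $j$. Since the learner draws uniformly from $H^*$,

$$P(h_L=h_j)=c\,q_{e_j}(1).$$

This also holds when $P(h_j\in H^*)=0$, because both sides then vanish. The left-hand sides sum to one, so $1/c=N\sum_e\pi(e)q_e(1)$. Equation 3 follows.

For the running time, the following procedure computes all $q_e(u)$ for any given $u\in(0,1]$.

1. **For** $e\in R$ and $k=m,\dots,0$, tabulate $b_e(k)$, the running sum $t_e(k)$, and $w_e(k)=t_e(k)+u\,b_e(k)$.
2. **For** $k=0,\dots,m$, **let** $G(k)=\prod_{e\in R}w_e(k)^{n_e}$.
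3. **For** $e\in R$, **return** $q_e(u)=\sum_{k:\,b_e(k)>0}b_e(k)\,G(k)/w_e(k)$.

The divisions are legitimate because $w_e(k)\ge u\,b_e(k)>0$. Each of the three stages takes $O(md)$ steps. Taking $u=1$ completes the proof. ∎

**Proof of Corollary 1.** Let $\varphi(v)=\sum_e e\,n_e\,q_e(1-v)$. By Theorem 1, the expected error is $\mu=\int_0^1\varphi(v)\,dv$. Each $q_e$ has nonnegative coefficients and $q_e(1)\le1$, so $\varphi$ is nonincreasing on $[0,1]$ with values in $[0,N]$. Put

$$r=1-\varepsilon,\qquad M=\bigl\lceil\varepsilon^{-1}\ln(N/\varepsilon)\bigr\rceil,\qquad \hat\mu=\varepsilon\sum_{i=1}^Mr^i\varphi(r^i).$$

We have $\varphi\ge\varphi(r^i)$ on $[r^{i+1},r^i]$, an interval of length $\varepsilon r^i$. We also have $\varphi\le\varphi(r^i)$ on $[r^i,r^{i-1}]$, an interval of length $\varepsilon r^{i-1}$. Therefore

$$\hat\mu\le\mu\le\hat\mu/r+Nr^M\le\hat\mu/r+\varepsilon.$$

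Since $\mu\le1$, it follows that $\mu\ge\hat\mu\ge r(\mu-\varepsilon)\ge\mu-2\varepsilon$. Computing $\hat\mu$ takes $M$ runs of the procedure above. ∎

## C Proof of Theorem 3

Let $a_j=(1-e_j)^m$, so that $\Lambda=\sum_ja_j$. Write $P(h_L=h_j)=x_j+y_j$, where $x_j=P(h_L=h_j,\,K_j=0)$ is the term $k=0$ of Equation 5. The $y_j$ add up to the chance that every hypothesis makes a mistake:

$$\sum_jy_j=\prod_l(1-a_l)\le\exp(-\Lambda).$$

In $x_j$, substitute $u=1-v$ and use $\sum_{l\ne j}a_l\ge\Lambda-1$. This gives

$$x_j=a_j\int_0^1\prod_{l\ne j}(1-v\,a_l)\,dv\le a_j\int_0^\infty\exp\bigl(-v(\Lambda-1)\bigr)\,dv=\frac{a_j}{\Lambda-1}.$$

The differences $\delta_j=P(h_L=h_j)-a_j/\Lambda$ thus satisfy $\delta_j\le\frac{a_j}{\Lambda(\Lambda-1)}+y_j$. They sum to zero, and $0\le e_j\le1$, so

$$\Bigl|\sum_je_j\delta_j\Bigr|\le\sum_j\max(\delta_j,0)\le\frac1{\Lambda-1}+\exp(-\Lambda).$$

This is Equation 4. When $m$ and $\pi$ are fixed and $\pi(1)<1$, the number $\Lambda$ is a positive constant times $N$, which gives the rate. ∎
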